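# The number of limits needed to approximate finite-horizon continuous-time Markov decision processes with unbounded transition rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the value of a denumerable finite-horizon continuous-time Markov decision process is a limit of quantities that each depend on the data at finitely many states. Guo, Huang and Huang (2015) obtain the value by truncation. They assume a Lyapunov function bounding the rewards, a second Lyapunov function, and a continuity–compactness condition. We show that without the second function no such scheme converges for all models. For controlled birth–death processes with first Lyapunov function $1+i^\nu$, $\nu\ge1$, and jump rates at most $\lambda_i$, we find the exact threshold. If $\sum i/\lambda_i=\infty$, truncation converges uniformly over the class. If $\sum i/\lambda_i<\infty$, every scheme fails, by a fixed amount, on some homogeneous model with two actions. For general models, the first Lyapunov function and the continuity–compactness condition make two iterated limits sufficient. With the Lyapunov function $1+i^\nu$ alone, no finite number of limits suffices.

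## 1. Introduction

Continuous-time Markov decision processes (CTMDPs) with unbounded transition rates cannot be uniformized, so they are usually analysed and solved through a sequence of simpler models. For the finite-horizon criterion, Guo, Huang and Huang [5] make all states above level $n$ absorbing and let $n\to\infty$. In this way they solve the optimality equation and obtain an optimal Markov policy. They use three hypotheses, which we restate below with their numbering:

1. a Lyapunov function $\omega$ that bounds the rewards (Assumption 3.1);
2. a second Lyapunov function that bounds the product of $\omega$ and the jump rates (Assumption 3.2);
3. continuity and compactness in the action (Assumption 4.1).

The first hypothesis already makes the process nonexplosive and the value finite. One may therefore hope that a better approximation would make the second unnecessary. We show that there is no such approximation.

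The closest earlier results give sufficient conditions for particular approximations. Prieto-Rumeau and Hernández-Lerma [12] proved convergence of finite truncations for discounted CTMDPs, and Wei [17] treated the finite horizon, both under additional drift conditions. Blok and Spieksma [3] studied discounted models with a second Lyapunov function that need only grow faster than $\omega$. Guo, Piunovskiy and Zhang [6], following Spieksma [16], explained this condition as nonexplosion of a transformed process. In discrete time, Sennott [14] showed that a badly chosen sequence of finite models can miss the value. To our knowledge, no lower bound against *all* schemes has been given for CTMDPs. We formulate one by counting iterated limits, as in the solvability complexity index of Hansen [7] and Ben-Artzi et al. [1].

First, we consider controlled birth–death processes that satisfy Assumption 3.1 with $\omega(i)=1+i^\nu$ and have jump rates at most $\lambda_i$. The example in [5] is of this type, with $\lambda_i$ linear in $i$. If $\sum i/\lambda_i=\infty$, the truncation of [5] converges, and its worst-case error is optimal up to a constant factor. If $\sum i/\lambda_i<\infty$, every scheme that reads finitely many states at each stage fails on some model of the class (Theorem 4.1). This lower bound is our main result. It extends to randomized schemes and to approximations by birth–death models with bounded rates (Corollary 5.1).

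Second, we count the limits needed for general models under Assumption 3.1 (Theorem 4.2). One limit suffices under Assumption 3.2, and two suffice under Assumption 4.1. For $\omega(i)=1+i^\nu$, two cannot be reduced to one, and no finite number suffices if both assumptions are dropped.

Finally, we show that the main example needs control, rewards unbounded in both directions and, among homogeneous birth–death models, a terminal reward (Proposition 4.1).

The positive statements adapt standard Lyapunov and monotonicity arguments; see [3], [13]. The series $\sum i/\lambda_i$ is the discrete form of the integral test for a driftless diffusion to be a martingale [4], [10]. The new step is Example 5.1, which uses the loss of the martingale property and the timing of the terminal reward to make the value decide whether a set of integers is finite.

Section 2 states the problem and Section 3 collects preliminary facts. Section 4 contains the theorems, and Section 5 the examples that prove their negative parts.

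## 2. The approximation problem

We use the model of [5] on $S=\{0,1,\dots\}$, with a fixed horizon $T>0$ and a Borel action space $A\supset\{0,1,\dots\}$. A model $\mathcal M$ consists of:

(i) action sets $A(t,i)$, whose graph is Borel and contains the graph of a Borel map;

(ii) a Borel reward rate $r(t,i,a)$ and a terminal reward $g(i)$;

(iii) conservative Borel transition rates $q(j\mid t,i,a)$ with $q^*(i):=\sup_{t,a}|q(i\mid t,i,a)|<\infty$.

The model is *homogeneous* if these do not depend on $t$. It is *birth–death* if $q(j\mid t,i,a)=0$ for $|j-i|>1$. We write
$$Q^a\varphi(t,i):=\sum_j\varphi(t,j)q(j\mid t,i,a).$$

Policies are randomized, history-dependent and universally measurable, as in [5, Definition 2.1]. A superscript $\pi$ on $q$, $r$ or $Q$ means that the action is averaged under the policy $\pi$. Let $x_t$ be the state process, $T_k$ its jump times and $T_\infty:=\lim T_k$. Given the history up to $T_k$, with $x_{T_k}=i$, the next jump occurs at time $t$ and leads to $j\ne i$ with density
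$$q^\pi(j\mid t,i)\exp\Big(\int_{T_k}^t q^\pi(i\mid s,i)\,ds\Big). \tag{2.1}$$
The criterion and the value are
$$V_\pi(i):=E_i^\pi\Big[\int_0^T r^\pi(t,x_t)\,dt+g(x_T)\Big],\qquad V^*(i):=\sup_\pi V_\pi(i).$$
Let $u_n(i)$ be the value after all transition rates out of states above $n$ are set to zero. This is the truncation in [5, (4.7)].

Two models *agree on* $F\subset S$ if their action sets, rewards and outgoing rates coincide at every $i\in F$.

**Definition 2.1.** Let $\mathcal D$ be a class of models.

(i) A map $\Gamma:\mathcal D\to\mathbb R$ is *finitely determined* if for each $\mathcal M\in\mathcal D$ there is a finite $F\subset S$ such that $\Gamma(\mathcal M')=\Gamma(\mathcal M)$ for all $\mathcal M'\in\mathcal D$ that agree with $\mathcal M$ on $F$.

(ii) The class $\mathcal D$ is *$k$-approximable* if for each $i\in S$ there are finitely determined maps $\Gamma_{n_1,\dots,n_k}$ such that
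$$V^*(i)=\lim_{n_1\to\infty}\cdots\lim_{n_k\to\infty}\Gamma_{n_1,\dots,n_k}(\mathcal M)\quad\text{for all }\mathcal M\in\mathcal D.$$

This is a version of the general towers of algorithms in [1]. A scheme may choose adaptively which states to read, perform arbitrary operations on what it reads, and use any information common to the class. No rate of convergence is required.

## 3. Preliminaries

Fix a function $\omega\ge1$ on $S$ and constants $c>0$, $M\ge1$. Put $D:=(T+1)Me^{cT}$. Since the Lyapunov functions are at least 1, we absorb the additive constants in the drift conditions of [5] into the multiplicative ones.

**Assumption 3.1.** (i) $Q^a\omega\le c\omega$ for all times, states and admissible actions.

(ii) There are sets $S_m\uparrow S$ with $\sup_{S_m}q^*<\infty$ and $\inf_{S\setminus S_m}\omega\to\infty$.

(iii) $|r(t,i,a)|\le M\omega(i)$ and $|g(i)|\le M\omega(i)$.

**Assumption 3.2.** There are a function $\omega'\ge1$ and constants $c',M'>0$ such that $q^*\omega\le M'\omega'$ and $Q^a\omega'\le c'\omega'$.

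Let $\mathcal C$ be the class of models satisfying Assumption 3.1 with the fixed $\omega,c,M$. All models in this section belong to $\mathcal C$. The first lemma is quoted from [5, Lemmas 3.1 and 3.2, Proposition 4.1].

**Lemma 3.1.** (i) $T_\infty=\infty$ almost surely under every policy.

(ii) Suppose that $\sup_iq^*(i)<\infty$. Let $V^*(t,i)$ be the supremum, over randomized Markov policies, of the expected reward on $[t,T]$ from state $i$. Then $V^*(0,i)=V^*(i)$, $|V^*(t,i)|\le D\omega(i)$, and
$$V^*(t,i)=g(i)+\int_t^T\sup_{a\in A(s,i)}\big[r(s,i,a)+Q^aV^*(s,i)\big]\,ds.$$

Let $\tau_n:=\inf\{t:x_t>n\}$. By Lemma 3.1(i), $\tau_n\to\infty$ almost surely. The Itô–Dynkin formula of [5] needs Assumption 3.2, so we use a stopped version.

**Lemma 3.2.** (i) Let $\varphi$ be Borel on $[0,t_1]\times S$ and Lipschitz in $t$ for each $i\le n$. Suppose that $\sum_{j\ne i}|\varphi(t,j)|q(j\mid t,i,a)$ is bounded over $t\le t_1$, $i\le n$ and $a\in A(t,i)$. Then, under every policy,
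$$\varphi(t\wedge\tau_n,x_{t\wedge\tau_n})-\int_0^{t\wedge\tau_n}(\partial_s\varphi+Q^\pi\varphi)(s,x_s)\,ds,\qquad t\le t_1,$$
is a martingale.

(ii) If $W\ge0$ on $S$ and $Q^aW\le\kappa W$, then $e^{-\kappa t}W(x_t)$ is a supermartingale under every policy.

*Proof.* Up to its initial value, the process in (i) is the integral of $\varphi(s,j)-\varphi(s,x_{s-})$ over $(0,t\wedge\tau_n]\times S$ against the compensated jump measure. The integral of the absolute value of this integrand against the compensator is bounded. Hence the process is a martingale [8].

For (ii), note that $\sum_{j\ne i}W(j)q(j\mid t,i,a)\le(\kappa+q^*(i))W(i)$. Apply (i) to $e^{-\kappa t}W$, let $n\to\infty$, and use Fatou's lemma. ∎

Define
$$J_n^\pi(i):=E_i^\pi\Big[\int_0^{T\wedge\tau_n}r^\pi(t,x_t)\,dt+g(x_T)1_{\{\tau_n>T\}}\Big],\qquad B_n^\pi(i):=E_i^\pi\big[\omega(x_{\tau_n})1_{\{\tau_n\le T\}}\big].$$
These quantities involve only the data at the states $0,\dots,n$.

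**Lemma 3.3.** For every $\pi$ and $i$, we have $J_n^\pi(i)\to V_\pi(i)$ and
$$B_n^\pi(i)\le e^{cT}\omega(i),\qquad |V_\pi(i)-J_n^\pi(i)|\le DB_n^\pi(i),\qquad |u_n(i)-V^*(i)|\le2D\sup_\pi B_n^\pi(i).$$

*Proof.* Apply Lemma 3.2(ii) to $\omega$. The total absolute reward is integrable, so the limit follows by dominated convergence. Optional sampling gives the first bound. It also gives $E_i^\pi[\omega(x_t)1_{\{\tau_n\le t\}}]\le e^{cT}B_n^\pi(i)$ for $t\le T$, which implies the second bound. The truncated model belongs to $\mathcal C$ and has the same $J_n^\pi$ and $B_n^\pi$, so the third follows. ∎

The last lemma is Doob's change of measure; see [6], [16] for its use with Lyapunov functions.

**Lemma 3.4.** Let $h(0)=0$ and $h(i)>0$ for $i\ge1$. Suppose that $0$ is absorbing, $Q^ah=0$, $r=0$ and $|g|\le h$. Let $\tilde E_i^\pi$ refer to the possibly explosive process on $\{1,2,\dots\}$ with rates $\tilde q(j\mid t,i,a):=q(j\mid t,i,a)h(j)/h(i)$. Then
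$$V_\pi(i)=h(i)\,\tilde E_i^\pi\Big[\frac{g(x_T)}{h(x_T)}1_{\{T<T_\infty\}}\Big],\qquad i\ge1.$$

*Proof.* The rates $\tilde q$ are conservative and have the same diagonal as $q$. Consider a path that avoids $0$ and has finitely many jumps on $[0,T]$. By (2.1), its density under $\tilde q$ is its density under $q$ times $h(x_T)/h(i)$. Paths that reach $0$ earn nothing. ∎

## 4. The existence of convergent approximations

For $\omega(i)=1+i^\nu$ and a positive sequence $\lambda=(\lambda_i)$, let $\mathcal B(\lambda)$ be the class of birth–death models in $\mathcal C$ with $q^*(i)\le\lambda_i$ for all $i$.

**Theorem 4.1.** Let $\omega(i)=1+i^\nu$ with $\nu\ge1$. Then $\mathcal B(\lambda)$ is 1-approximable if and only if $\sum_i i/\lambda_i=\infty$. More precisely, the following assertions hold.

(i) If $\sum_i i/\lambda_i=\infty$, then $\sup_{\mathcal B(\lambda)}|u_n(i)-V^*(i)|\to0$ for each $i$. For $n\ge i$, this supremum is at most $4(T+1)e^{cT}$ times the worst-case error on $\mathcal B(\lambda)$ of any function of the data at $0,\dots,n$.

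(ii) If $\sum_i i/\lambda_i<\infty$, there is a state $i_0\ge1$ with the following property. For every sequence $\Gamma_n$ of finitely determined maps, some $\mathcal M\in\mathcal B(\lambda)$ satisfies
$$|\Gamma_n(\mathcal M)-V^*(i_0)|\ge i_0^\nu/60\quad\text{for infinitely many }n.$$
This model can be taken homogeneous, with two actions, $r=0$ and $g(i)\in\{-i^\nu,i^\nu\}$.

Thus rates of order $i^2\log i$ are covered by (i), while rates of order $i^2\log^2i$ already fall under (ii).

*Proof of Theorem 4.1(i).* We construct a Lyapunov function that grows faster than $\omega$ and serves the whole class. Let $s_l$ be the sum of $k/\lambda_k$ over the block $2^l\le k<2^{l+1}$. For $k$ in this block put $\beta_k:=(k/\lambda_k)/\max(1,s_l)$, and put $\beta_0:=0$. The block sums of $\beta$ are $\min(1,s_l)$, so $\sum\beta_k=\infty$. Hence
$$W(i):=\omega(i)+\sum_k\beta_k\big(\omega(i)-\omega(k)\big)^+$$
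satisfies $W(i)/\omega(i)\to\infty$.

For a model in $\mathcal B(\lambda)$, the terms with $k>i$ do not contribute to $Q^aW(i)$. Therefore
$$\begin{aligned}Q^aW(i)&\le c\omega(i)\Big(1+\sum_{k<i}\beta_k\Big)+\beta_i\lambda_i\big(\omega(i+1)-\omega(i)\big)\\&\le cW(i)+c\sum_{k<i}\beta_k\omega(k)+\nu(2i)^\nu.\end{aligned}$$
Since the block sums are at most 1,
$$\sum_{k<i}\beta_k\omega(k)\le\sum_{l:\,2^l<i}2\cdot2^{(l+1)\nu}\le4(2i)^\nu.$$
So $Q^aW\le\kappa W$ with $\kappa:=c+2^\nu(4c+\nu)$. For $n\ge i$, Lemma 3.2(ii) now gives
$$e_n:=\sup_{\mathcal B(\lambda)}\sup_\pi B_n^\pi(i)\le e^{\kappa T}W(i)\,\frac{\omega(n+1)}{W(n+1)}\longrightarrow0.$$
By Lemma 3.3, the error of $u_n(i)$ is at most $2De_n$. Moreover, $u_n(i)$ depends only on the data at $0,\dots,n+1$, so it is finitely determined.

For the comparison, take any model in $\mathcal B(\lambda)$ and make $n+1$ absorbing. Set all rewards to zero, except that $g(n+1)$ is either $0$ or $M\omega(n+1)$. The two resulting models lie in $\mathcal B(\lambda)$ and agree on $\{0,\dots,n\}$. Their values at $i$ differ by $M\sup_\pi B_n^\pi(i)$. Every function of the data at $0,\dots,n$ thus has worst-case error at least $Me_n/2$. Finally, $4D/M=4(T+1)e^{cT}$. ∎

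The proof of Theorem 4.1(ii) is given in Section 5. For general models we need the following condition. It is part of [5, Assumption 4.1]; both versions hold when the action sets are finite.

**Assumption 4.1.** Each $A(t,i)$ is compact, each $q(j\mid t,i,a)$ is continuous in $a$, and $r(t,i,a)$ is upper semicontinuous in $a$.

**Theorem 4.2.** (i) The models in $\mathcal C$ that satisfy Assumption 3.2 form a 1-approximable class.

(ii) The models in $\mathcal C$ that satisfy Assumption 4.1 form a 2-approximable class.

(iii) Let $\omega(i)=1+i^\nu$ with $\nu\ge1$. Then the class in (ii) is not 1-approximable, and $\mathcal C$ is not $k$-approximable for any $k$.

*Proof of Theorem 4.2(i).* Put $\Gamma_n:=\sup_\pi[J_n^\pi(i)-DB_n^\pi(i)]$. This is finitely determined, and $\Gamma_n\le V^*(i)$ by Lemma 3.3. It remains to show that $B_n^\pi(i)\to0$ for each fixed $\pi$.

For $n\ge i$, the variable $\omega(x_{\tau_n})1_{\{\tau_n\le T\}}$ is at most $\sum_{k\ge1}\omega(x_{T_k})1_{\{T_k\le T\}}$. By the compensation formula, this sum has expectation at most
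$$E_i^\pi\int_0^T(c\omega+M'\omega')(x_t)\,dt,$$
which is finite by Lemma 3.2(ii). Dominated convergence applies. ∎

*Proof of Theorem 4.2(ii).* Fix an integer $m\ge1$. Put $\bar r:=r\wedge m-m\le0$ and $\bar g:=g\wedge m-m\le0$, and use bars for quantities computed with these rewards.

Let $v_n(t,i)$ be the value when the rewards are $\bar r,\bar g$ at $0,\dots,n$ and all higher states are absorbing with zero rewards. Lemma 3.1(ii), with $M+m$ in place of $M$, bounds $|v_n|/\omega$ uniformly in $n$. Since the rewards are nonpositive, $v_n$ decreases to a limit $v\le0$, and $v(0,i)\ge\bar V^*(i)$.

For $i\le n$, Lemma 3.1(ii) gives
$$v_n(t,i)=\bar g(i)+\int_t^T\Big[\max_aF_n(s,i,a)-q^*(i)v_n(s,i)\Big]ds, \tag{4.1}$$
where
$$F_n(s,i,a):=\bar r(s,i,a)+\sum_j\big(q(j\mid s,i,a)+q^*(i)\delta_{ij}\big)v_n(s,j).$$
The terms of this series are nonpositive and continuous in $a$, so $F_n$ is upper semicontinuous in $a$. Also, $F_n$ decreases to the function $F$ defined in the same way from $v$. Compactness then gives $\max_aF_n\downarrow\max_aF$.

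For fixed $i$, the integrands in (4.1) are uniformly bounded. Hence (4.1) holds for $v$ and $F$, and $v(\cdot,i)$ is Lipschitz. Since $F$ is Borel and attains its maximum, it has a universally measurable maximizer $f(s,i)$ [2, Proposition 7.50]. Lemma 3.2(i) and $v\le0$ give
$$v(0,i)=E_i^f\Big[\int_0^{T\wedge\tau_n}\bar r^f(t,x_t)\,dt+v(T\wedge\tau_n,x_{T\wedge\tau_n})\Big]\le\bar J_n^f(i)\longrightarrow\bar V_f(i).$$
Thus $v(0,i)=\bar V^*(i)$.

The maps $\Gamma_{m,n}:=v_n(0,i)+m(T+1)$ are finitely determined. We have shown that $\lim_n\Gamma_{m,n}$ is the value for the rewards $r\wedge m$ and $g\wedge m$. As $m\to\infty$, this value increases to $V^*(i)$, by monotone convergence and an interchange of two suprema. ∎

The proof of Theorem 4.2(iii) is also given in Section 5. The next result shows which features a counterexample must have.

**Proposition 4.1.** Each of the following subclasses of $\mathcal C$ is 1-approximable:

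(i) the models with one action;

(ii) the models with rewards bounded below by a given constant;

(iii) the models satisfying Assumption 4.1 with rewards bounded above by a given constant;

(iv) the homogeneous birth–death models with $g=0$.

*Proof.* For (i), use $J_n^\pi(i)$. For (ii), add a constant to make the rewards nonnegative; then $\sup_\pi J_n^\pi(i)\uparrow V^*(i)$. For (iii), use $\Gamma_{m,n}$ with a fixed large $m$.

For (iv), put $\Gamma_n:=\sup_\pi J_n^\pi(i)$. Lemma 3.3 gives $\liminf\Gamma_n\ge V^*(i)$. Let $\alpha:=c+1$ and
$$\rho_k:=\frac{\omega(k+1)}{\omega(k)}\sup_\pi E_k^\pi e^{-\alpha\tau_k}.$$
By Lemma 3.2(ii), $\rho_k\le1$. Conditioning at successive passage times and using homogeneity, we get $B_n^\pi(i)\le e^{\alpha T}\omega(i)\prod_{k=i}^n\rho_k$. If this product tends to zero, Lemma 3.3 completes the proof.

Otherwise $\prod_{k>n}\rho_k\to1$. Fix $\varepsilon>0$ and let $n$ be large. Concatenating nearly maximizing policies for $\rho_{n+1},\rho_{n+2},\dots$ gives a policy $\pi'$ with
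$$\omega(N+1)E_{n+1}^{\pi'}e^{-\alpha\tau_N}\ge(1-\varepsilon)\omega(n+1)\quad\text{for all }N>n.$$
The function $\varphi=e^{-\alpha t}\omega$ satisfies $\partial_t\varphi+Q^a\varphi\le-\varphi$. Apply Lemma 3.2(i) with $\tau_N$, and let $t\to\infty$ and then $N\to\infty$. This yields
$$E_{n+1}^{\pi'}\int_0^\infty e^{-\alpha t}\omega(x_t)\,dt\le\varepsilon\omega(n+1).$$
Following any $\pi$ until $\tau_n$ and $\pi'$ afterwards, we obtain $V^*(i)\ge J_n^\pi(i)-\varepsilon Me^{\alpha T}B_n^\pi(i)$. Since $B_n^\pi(i)\le e^{cT}\omega(i)$, it follows that $\limsup\Gamma_n\le V^*(i)$. ∎

## 5. Two examples

Throughout this section $h(i):=i^\nu$ and $\omega=1+h$. For a function $\varphi$ on $S$, define its slope and its change of slope in the coordinate $h$ by
$$\nabla\varphi(i):=\frac{\varphi(i+1)-\varphi(i)}{h(i+1)-h(i)},\qquad\Delta\varphi(i):=\nabla\varphi(i)-\nabla\varphi(i-1).$$
Given positive numbers $\theta_i$, let $0$ be absorbing and put
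$$q(i\pm1\mid i):=\frac{h(i)}{\theta_i\,|h(i\pm1)-h(i)|},\qquad i\ge1. \tag{5.1}$$
Since $|h(i\pm1)-h(i)|\ge i^{\nu-1}$, these rates satisfy
$$Q\varphi(i)=\frac{h(i)}{\theta_i}\Delta\varphi(i),\qquad Qh=0,\qquad q^*(i)\le\frac{2i}{\theta_i}. \tag{5.2}$$
Let $Y$ be the process with the transformed rates of Lemma 3.4, run until it explodes.

**Lemma 5.1.** (i) Started at $i$, the process $Y$ visits $j$ with probability $\min(1,h(j)/h(i))$.

(ii) Started at $j$, its time in $j$ before it reaches $n>j$ is exponential with mean $\theta_j(1-h(j)/h(n))$. Its total time in $j$ is exponential with mean $\theta_j$.

*Proof.* The jump chain is irreducible on $\{1,2,\dots\}$, so it leaves every finite set and visits every higher state. The function $1/h$ is harmonic for $Y$ on $\{2,3,\dots\}$. Hence, from $i\in[j,n]$, the probability of reaching $n$ before $j$ is
$$\frac{1/h(j)-1/h(i)}{1/h(j)-1/h(n)}.$$
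Letting $n\to\infty$ proves (i).

Take $i=j+1$ and multiply by $\tilde q(j+1\mid j)=h(j+1)/[\theta_j(h(j+1)-h(j))]$. This shows that departures from $j$ which reach $n$ before returning occur at rate $1/[\theta_j(1-h(j)/h(n))]$. The first claim in (ii) follows, and $n\to\infty$ gives the second. ∎

**Example 5.1.** (*A birth–death system with gates, prizes and traps.*) Suppose that $\sum i/\lambda_i<\infty$. Put $\mu_i:=2i/\lambda_i$ and
$$H(n):=\sum_{i\ge1}\mu_i\min\big(1,h(i)/h(n)\big),$$
so that $H(n)\downarrow0$. Fix an integer $R\ge13$, and put $\varepsilon:=1/R$ and $\eta_k:=\varepsilon T2^{-k}$. Choose positive integers $\ell_0,\ell_1,\dots$ with
$$H(\ell_k)\le\varepsilon^2\eta_k,\qquad\ell_{k+1}\ge R^4\ell_k. \tag{5.3}$$
Put $b_k:=R\ell_k$, $d_k:=R^2\ell_k$ and $p_k:=R^3\ell_k$. Along $\ell_k<b_k<d_k<p_k<\ell_{k+1}$, the function $h$ increases by a factor of at least $R$ at each step. The initial state is $i_0:=b_0$.

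For each $z\subset\{1,2,\dots\}$ we define a model $\mathcal M_z$. For every $k\in z\cup\{0\}$:

- $d_k$ is a *gate*, with $\theta_{d_k}:=\eta_k/2$;
- $p_k$ is a *prize*, with $\theta_{p_k}:=\eta_k/3$;
- if $z$ has a smallest element $k'$ greater than $k$, then $\ell_{k'}$ is a *trap*, with $\theta_{\ell_{k'}}:=\eta_k/2$.

All other states $i\ge1$ are *ordinary*, with $\theta_i:=\mu_i$. The actions are $0$ and $1$. Both give the rates (5.1), except that action $0$ at a gate sets the rates to zero. Let $r:=0$, let $g:=h$ at the prizes, and let $g:=-h$ elsewhere.

For $i\ge\ell_k$ we have $\mu_i\le H(\ell_k)\le\eta_k/3$. Hence $\theta_i\ge\mu_i$ for all $i$, and $\mathcal M_z\in\mathcal B(\lambda)$ by (5.2). The data at states below $\ell_{k+1}$ depend only on $z\cap\{1,\dots,k\}$.

After the change of measure, the payoff is $+1$ at a prize, $-1$ at any other state, and $0$ after explosion. The controller can wait at a gate and open it shortly before $T$, hoping to be at the prize at time $T$. Passing the prize too early costs almost nothing, unless a trap lies somewhere above it. A trap ruins the gamble however far away it is, but every trap is followed by a new gate.

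**Proposition 5.1.** If $R$ exceeds an absolute constant, the following assertions hold for $\mathcal M_z$.

(i) If $z$ is infinite, then $V^*(i_0)\le0$.

(ii) If $z$ is finite, then $V^*(i_0)\ge h(i_0)/30$.

*Proof of Proposition 5.1(i).* We bound $g$ by a sum of finitely supported functions, each satisfying a drift inequality. Fix $k\in z\cup\{0\}$, with successor $k'$. Write
$$b<d<p<\ell<b'\quad\text{for}\quad b_k<d_k<p_k<\ell_{k'}<b_{k'},$$
and put $\eta:=\eta_k$ and $\gamma:=5/\eta$.

Let $\Psi$ vanish outside $(b,b')$, take the values $-h(d),h(p),-h(\ell)$ at $d,p,\ell$, and be affine in $h$ between consecutive points of this list. Then $|\Psi|\le h$. Since $R\ge13$, the four successive slopes of $\Psi$ lie in
$$[-\tfrac{13}{12},0],\qquad[1,\tfrac76],\qquad[-\tfrac76,-1],\qquad[0,\tfrac1{12}].$$
Hence $\Delta\Psi\le9/4$ at $d$ and $\ell$, $\Delta\Psi(p)\le-2$, and $\Delta\Psi\le0$ elsewhere.

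Let $G$ vanish outside $(d,\ell)$ and solve $\Delta G(i)=-2\gamma\mu_i$ for $d<i<\ell$. On $[d,\ell]$ it is concave in $h$ and zero at both ends. Its slope therefore passes from positive to negative, and by (5.3) the total decrease is at most $2\gamma H(d)\le10\varepsilon^2\le1/5$. It follows that $|\nabla G|\le1/5$, that $0\le G\le h/5$, and that $\Delta G\le1/5$ at $d$ and $\ell$.

Put $\Phi_k:=\Psi+G$, so that $-h\le\Phi_k\le6h/5$. We claim that
$$Q^a\Phi_k\le-\gamma\Phi_k\quad\text{for both actions.} \tag{5.4}$$
For the rates (5.1), we use (5.2) in four cases.

- At $d$ and $\ell$, we have $Q\Phi_k\le(2h/\eta)(9/4+1/5)\le\gamma h=-\gamma\Phi_k$.
- At $p$, we have $Q\Phi_k\le-6h/\eta=-\gamma\cdot6h/5\le-\gamma\Phi_k$.
- Every other state in $(d,\ell)$ is ordinary, and there $Q\Phi_k=-2\gamma h\le-\gamma\Phi_k$.
- Outside $[d,\ell]$, both $Q\Phi_k$ and $\Phi_k$ are nonpositive.

For action $0$ at a gate, (5.4) holds because $\Phi_k\le0$ at every gate. This proves the claim.

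Apply Lemma 3.2(i) to $e^{\gamma t}\Phi_k$ and let $n\to\infty$. Since $\Phi_k$ is bounded,
$$E_{i_0}^\pi\Phi_k(x_T)\le e^{-\gamma T}\Phi_k(i_0)=0\quad\text{for every }\pi.$$
The functions $\Phi_k$, $k\in z\cup\{0\}$, have disjoint supports, so $\sum_k\Phi_k\ge-h$ and $\sum_k|\Phi_k|\le6h/5$. As $z$ is infinite, every prize $p_k$ has its function $\Phi_k$, and $\Phi_k(p_k)\ge h(p_k)$. Thus $g\le\sum_k\Phi_k$. Since $h(x_T)$ is integrable, summing over $k$ gives $V_\pi(i_0)\le0$. ∎

*Proof of Proposition 5.1(ii).* Let $k$ be the largest element of $z\cup\{0\}$, and write $b,d,p,\eta$ for $b_k,d_k,p_k,\eta_k$. All states above $b$, other than $d$ and $p$, are ordinary. Let $\hat g(Y_t)$ equal $g(Y_t)/h(Y_t)$ before explosion and $0$ afterwards.

*Step 1: opening the last gate.* Start $Y$ at $d$. By Lemma 5.1, its expected total time in ordinary states is at most $H(d)\le\varepsilon^2\eta$. By averaging, there is a $t_0\in[\eta,(1+\varepsilon)\eta]$ such that $Y_{t_0}$ is ordinary with probability at most $\varepsilon$.

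By this choice, Lemma 5.1(i) and Markov's inequality, each of the following events has probability at least $1-\varepsilon$:

- $Y$ is not in an ordinary state at time $t_0$;
- $Y$ never visits $b$;
- $Y$ does not return to $d$ after reaching $p$;
- $Y$ spends total time at most $\varepsilon\eta$ in ordinary states.

Let $\Lambda_0$ be their intersection. On $\Lambda_0$, either $Y_{t_0}\in\{d,p\}$ or $Y$ has exploded by time $t_0$.

Let $\xi_1$ be the time spent in $d$ before reaching $p$, and let $\xi_2$ be the total time spent in $p$. By Lemma 5.1 and the strong Markov property, these are independent exponential variables with means $(1-R^{-\nu})\eta/2$ and $\eta/3$. Put
$$\Lambda_1:=\{\xi_1\ge(1-\varepsilon)\eta\},\qquad\Lambda_2:=\{\xi_1<(1-\varepsilon)\eta,\ \xi_1+\xi_2>(1+\varepsilon)\eta\}.$$
On $\Lambda_0\setminus\Lambda_1$, the process reaches $p$ by time $\xi_1+\varepsilon\eta<t_0$. It is then not at $d$ at time $t_0$, so $\hat g(Y_{t_0})\ge0$. On $\Lambda_0\cap\Lambda_2$, its lifetime is also at least $\xi_1+\xi_2>t_0$, so $Y_{t_0}=p$. Consequently,
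$$\hat g(Y_{t_0})\ge1_{\Lambda_2}-1_{\Lambda_1}-2\cdot1_{\Lambda_0^c},\qquad E\hat g(Y_{t_0})\ge P(\Lambda_2)-P(\Lambda_1)-8\varepsilon. \tag{5.5}$$

*Step 2: reaching the gate in time.* Let the policy $f$ choose action $0$ in state $d$ before time $T-t_0$, and action $1$ otherwise. Note that $t_0\le T/2$.

Until it reaches $d$, the transformed process started at $i_0$ behaves as $Y$. By Lemma 5.1 it reaches $d$ almost surely, in expected time at most
$$H(i_0)+\sum_{j\ge0}\Big(\frac12+\frac13+\frac12\Big)\eta_j\le3\varepsilon T.$$
It is therefore at $d$ at time $T-t_0$ with probability at least $1-6\varepsilon$. Since $|\hat g|\le1$, Lemma 3.4, the Markov property and (5.5) give
$$\frac{V_f(i_0)}{h(i_0)}\ge P(\Lambda_2)-P(\Lambda_1)-20\varepsilon.$$
The right-hand side depends only on $R$ and $\nu$. As $R\to\infty$, it tends, uniformly in $\nu\ge1$, to
$$\int_0^1 2e^{-2x}e^{-3(1-x)}\,dx-e^{-2}=e^{-2}-2e^{-3}=0.0357\ldots>\frac1{30}.\qquad∎$$

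From now on, fix such an $R$ and put $\delta:=h(i_0)/60$. We regard $z$ as a point of the compact space $\{0,1\}^{\{1,2,\dots\}}$.

*Proof of Theorem 4.1(ii).* We first note the following fact.

(∗) No sequence of continuous functions $\psi_n(z)$ is eventually positive at every finite $z$ and eventually negative at every infinite $z$.

Indeed, the finite sets are dense, and so are the infinite sets. For such a sequence, the open sets $\bigcup_{n\ge N}\{\psi_n>0\}$ and $\bigcup_{n\ge N}\{\psi_n<0\}$ would be dense for every $N$. By Baire's theorem, some $z$ would lie in all of them. That $z$ could be neither finite nor infinite.

If $\Gamma_n$ is finitely determined, then $\psi_n(z):=\Gamma_n(\mathcal M_z)-\delta$ is locally constant, hence continuous. Suppose that for every $z$ the error $|\Gamma_n(\mathcal M_z)-V^*(i_0)|$ were eventually less than $\delta$. Then Proposition 5.1 would contradict (∗). ∎

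The same models defeat simulation, methods that cap the rates while keeping infinitely many states, and algorithms that are given a complete description of the model.

**Corollary 5.1.** The following assertions hold for Example 5.1.

(i) Let $\Gamma_n(\mathcal M,U)$ depend measurably on a random input $U$ with a fixed law. Suppose that for each $\mathcal M$ a finite set $F$ as in Definition 2.1(i) exists for almost every $U$. Then, for some $z$,
$$\limsup_{n\to\infty}P\big(|\Gamma_n(\mathcal M_z,U)-V^*(i_0)|\ge\delta\big)\ge\tfrac12.$$

(ii) Let $\mathcal M_z^{(n)}$ be birth–death models with jump rates at most $L_n$ and absolute rewards at most $L_n\omega$, where $L_n\ge1$. Suppose that, for each $n$, their data at each state depend on finitely many coordinates of $z$. Then, for some $z$, their values at $i_0$ differ from that of $\mathcal M_z$ by at least $\delta$ for infinitely many $n$.

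(iii) Let $\nu=T=1$ and $\lambda_i=2i^3$ for $i\ge1$, and choose $(\ell_k)$ computable. No algorithm transforms every program for the data of a model $\mathcal M_z$ into a rational sequence converging to $V^*(i_0)$.

*Proof.* For (i), the function $\psi_n(z):=P(\Gamma_n(\mathcal M_z,U)>\delta)-1/2$ is continuous by bounded convergence. Apply (∗) and Proposition 5.1.

For (ii), fix $n$. The models $\mathcal M_z^{(n)}$ satisfy Assumption 3.1 with $c=2^\nu L_n$ and $M=L_n$. By Theorem 4.1(i) with $\lambda_i\equiv L_n$, their value is a uniform limit of locally constant functions of $z$. It is thus continuous, and (∗) applies.

For (iii), we have $H(n)\le(2+\log n)/n$, so a computable choice of $(\ell_k)$ exists. The data of $\mathcal M_z$ are then rational and computable from $z$. Let $z_e$ be the set of steps at which the $e$th recursively enumerable set receives a new element. This set is decidable uniformly in $e$. By Proposition 5.1, comparing the output of the supposed algorithm with $\delta$ would decide in the limit whether the $e$th set is finite. This property would then be $\Delta_2^0$, whereas it is $\Sigma_2^0$-complete [15]. ∎

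Our second example has countably many actions. It uses well-founded trees, a device related to the transfinite iteration of the optimal reward operator studied by Maitra and Sudderth [11].

**Example 5.2.** (*A population with controlled jumps and catastrophes.*) For integers $i\ge1$ and $a\ge0$, put $i*a:=2^a(2i-1)+1\ge2i$. Every integer greater than 1 has exactly one such representation. The positive integers thus form a tree with root $1$, in which the children of $i$ are the states $i*a$.

For $z\subset\{1,2,\dots\}$, define a model $\mathcal N_z$ with actions $0,1,\dots$ and rewards $r=0$, $g=-h$. States outside $z$ are absorbing. For $i\in z$, the only jumps have rates
$$q(i*a\mid i,a):=\frac{4i}{T}\,\frac{h(i)}{h(i*a)},\qquad q(0\mid i,a):=\frac{4i}{T}\Big(1-\frac{h(i)}{h(i*a)}\Big).$$
Then $Q^ah=0$ and $q^*(i)\le4i/T$, so $\mathcal N_z\in\mathcal C$.

*Proof of Theorem 4.2(iii).* The first assertion follows from the proof of Theorem 4.1(ii), because every $\mathcal M_z$ satisfies Assumption 4.1.

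For the second, apply Lemma 3.4 to $\mathcal N_z$. The transformed process jumps from $i\in z$ to the chosen child at rate $4i/T$, and $V_\pi(1)=-\tilde P_1^\pi(T_\infty>T)$.

Suppose that $z$ contains an infinite branch starting at the root. The policy that follows this branch has $\tilde E_1^\pi T_\infty\le(T/4)\sum_{k\ge0}2^{-k}=T/2$, so $V^*(1)\ge-1/2$. If $z$ contains no such branch, every path makes finitely many jumps, so $V^*(1)=-1$.

The set of trees on the integers that have an infinite branch is not Borel [9, Section 27.A]. Hence $V^*(1)$ is not a Borel function of $z$. On the other hand, a finitely determined function of $\mathcal N_z$ is continuous in $z$, and iterated limits of continuous functions are Borel. ∎

## References

[1] Ben-Artzi, J., Hansen, A. C., Nevanlinna, O. and Seidel, M. (2015). Can everything be computed? On the solvability complexity index and towers of algorithms. arXiv:1508.03280.

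[2] Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.

[3] Blok, H. and Spieksma, F. M. (2015). Countable state Markov decision processes with unbounded jump rates and discounted cost: optimality equation and approximations. *Adv. Appl. Prob.* **47**, 1088–1107.

[4] Delbaen, F. and Shirakawa, H. (2002). No arbitrage condition for positive diffusion price processes. *Asia-Pacific Financial Markets* **9**, 159–168.

[5] Guo, X. P., Huang, X. and Huang, Y. (2015). Finite-horizon optimality for continuous-time Markov decision processes with unbounded transition rates. *Adv. Appl. Prob.* **47**, 1064–1087.

[6] Guo, X., Piunovskiy, A. and Zhang, Y. (2017). Note on discounted continuous-time Markov decision processes with a lower bounding function. *J. Appl. Prob.* **54**, 1071–1088.

[7] Hansen, A. C. (2011). On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. *J. Amer. Math. Soc.* **24**, 81–124.

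[8] Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrscheinlichkeitsth.* **31**, 235–253.

[9] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

[10] Kotani, S. (2006). On a condition that one-dimensional diffusion processes are martingales. In *Séminaire de Probabilités XXXIX*, Springer, 149–156.

[11] Maitra, A. and Sudderth, W. (1992). The optimal reward operator in negative dynamic programming. *Math. Operat. Res.* **17**, 921–931.

[12] Prieto-Rumeau, T. and Hernández-Lerma, O. (2012). Discounted continuous-time controlled Markov chains: convergence of control models. *J. Appl. Prob.* **49**, 1072–1090.

[13] Schäl, M. (1975). Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal. *Z. Wahrscheinlichkeitsth.* **32**, 179–196.

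[14] Sennott, L. I. (1999). *Stochastic Dynamic Programming and the Control of Queueing Systems*. Wiley.

[15] Soare, R. I. (1987). *Recursively Enumerable Sets and Degrees*. Springer.

[16] Spieksma, F. M. (2015). Countable state Markov processes: non-explosiveness and moment function. *Prob. Eng. Inf. Sci.* **29**, 623–637.

[17] Wei, Q. (2017). Finite approximation for finite-horizon continuous-time Markov decision processes. *4OR* **15**, 67–84.
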